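\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\poly}{\textbf{P}}
\newcommand{\augprb}{\textsc{aug-agony}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\two}[3]{\langle #1,#2\rangle_{#3}}

\begin{document}

\title{The number of change points needed to approximate dynamic hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Change points needed to approximate dynamic hierarchies}
\institute{}
\maketitle

\begin{abstract}
A hierarchy in a temporal directed network can be modelled by giving each vertex one of $k$ ranks, letting it change rank at most $\ell$ times, and minimizing agony, a penalty on the edges that fail to point forward. In general this problem has no approximation guarantee unless $\poly=\np$. We ask how many change points $L\ge\ell$ per vertex an efficient algorithm needs in order to compete with this optimum, using the same $k$ ranks.

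We show that there is a threshold. A polynomial-time algorithm achieves the ratio $1+\epsilon$ with $(1+1/\epsilon)(k-1)\ell$ change points. If $k\ge3$ and the optimum is zero, it attains zero agony with $(k-1)\ell-1$ change points. For even $\ell$ these bounds are nearly exact, unless $\poly=\np$: no finite ratio is possible when $L\le(k-1)\ell-3$, and the ratio $1+\epsilon$ requires $L\ge(1+1/\epsilon)(k-3)\ell$. For every $\ell$, including $\ell=1$, a finite ratio requires $\Omega(k\ell)$ change points under the same assumption. If the number of ranks is unrestricted, then no constant number of change points is enough.
\end{abstract}

\section{Introduction}

Agony measures how well a ranking explains a directed network~\cite{gupte}. An edge $(u,v)$ costs $\max(0,r(u)-r(v)+1)$, and the cheapest ranking with $k$ ranks can be found in polynomial time~\cite{tiers}.

Tatti~\cite{tatti} extended agony to temporal networks. In his problem \textsc{seg-agony} each vertex may change its rank once, at a time of its own. He proved that it is \np-hard to decide whether the optimum is zero, proposed a heuristic, and asked for a solver that handles more change points. Breitkopf et al.~\cite{bfhk} showed that two ranks are easy, while with four ranks and one change point the zero optimum is already hard to recognize.

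These hardness results hold the algorithm to exactly the same number of change points as the optimum. An analyst, however, wants a hierarchy that has low agony and changes rarely, and would accept a few more change points in return for a guarantee. So we let the algorithm use $L$ change points per vertex, and compare it to the best ranking with $\ell$ change points. How large must $L$ be?

For $k\ge3$ and even $\ell$ we answer this almost exactly. Assuming $\poly\ne\np$, the smallest $L\ge\ell$ that permits a polynomial-time algorithm is bounded as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
goal & at least & at most\\
\hline
zero agony when the optimum is zero & $(k-1)\ell-2$ & $(k-1)\ell-1$\\
ratio $1+\epsilon$, for any $\epsilon>0$ & $(1+\frac1\epsilon)(k-3)\ell$ & $(1+\frac1\epsilon)(k-1)\ell$\\
\hline
\end{tabular}
\end{center}
The first row locates the threshold of tractability to within one change point. The second row gives the whole trade-off between agony and change points, up to replacing $k$ by $k-2$.

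The upper bounds hold for every $\ell$. For odd $\ell\ge3$ the lower bounds hold with $\ell-1$ in place of $\ell$. Tatti's original case, $\ell=1$, needs a different argument, with which we prove a lower bound linear in $k$. Hence the threshold is $\Theta(k\ell)$ for all $k\ge3$ and $\ell\ge1$. We also show that, without a bound on the number of ranks, no constant number of change points gives a finite ratio, even for $\ell=1$.

The algorithm rounds a linear program. It sets aside $k-1$ disjoint windows in $[0,1]$ and changes a rank only when a variable has crossed a whole window. The lower bounds show that the windows are unavoidable. In our hard instances, a ranking either reveals a good labelling of a label cover instance or has $k-1$ such windows, one of which is then too narrow.

We define the problem in Section~\ref{sec:prel} and give the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:hard} states the lower bounds and describes the reduction. We discuss related work in Section~\ref{sec:related} and open cases in Section~\ref{sec:concl}. The longer proofs are in the Appendix.

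\section{Preliminaries and problem definition}\label{sec:prel}

We follow the notation of~\cite{tatti}. A \emph{temporal graph} $G=(V,E)$ has edges $(u,v,w,t)$, directed from $u$ to $v$, with a rational weight $w>0$ and a time stamp $t\in\{1,\dots,\tau\}$. A \emph{ranking} gives each vertex $v$ a non-negative integer $r(v;t)$ at each time $t$. Writing $a^+=\max(a,0)$, its \emph{score} is
\[
q(r,G)=\sum_{(u,v,w,t)\in E} w\,\bigl(r(u;t)-r(v;t)+1\bigr)^+ .
\]

\begin{definition}
A ranking is a \emph{$(k,\ell)$-segmentation} if its ranks lie in $\{0,\dots,k-1\}$ and every vertex $v$ has at most $\ell$ time stamps $t$ with $r(v;t)\ne r(v;t+1)$. We write $\opt(G;k,\ell)$ for the smallest score of such a ranking. We write $k=\infty$ if the ranks are unrestricted.
\end{definition}

Computing $\opt(G;k,\ell)$ is the problem \textsc{seg-agony}. We study the following relaxation.

\begin{problem}[\augprb]
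Given a graph $G$ and integers $k\ge2$ and $L\ge\ell\ge1$, find a $(k,L)$-segmentation $r$ with a small score. An algorithm has \emph{ratio} $\rho$ if it always achieves $q(r,G)\le\rho\cdot\opt(G;k,\ell)$.
\end{problem}

If it is \np-hard to distinguish $\opt(G;k,\ell)=0$ from $\opt(G;k,L)>0$, then no polynomial-time algorithm has a finite ratio, even one that depends on $G$, unless $\poly=\np$.

Throughout the paper we write $m=k-1$ for the largest rank.

\section{Solving aug-agony}\label{sec:alg}

\begin{proposition}\label{prop:alg}
The following can be done deterministically, in time polynomial in $k$ and the input size.
\begin{enumerate}
\item[(i)] If $L\ge(k-1)\ell$, solve \augprb{} with the ratio
\[
1+\frac{(k-1)\ell}{L+1-(k-1)\ell}\,.
\]
\item[(ii)] If $k\ge3$ and $\opt(G;k,\ell)=0$, find a $(k,(k-1)\ell-1)$-segmentation with score $0$.
\end{enumerate}
\end{proposition}

In particular, $L=\lfloor(1+1/\epsilon)(k-1)\ell\rfloor$ gives the ratio $1+\epsilon$.

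\textbf{Linear program:}
We introduce variables $x_i(v,t)\in[0,1]$ for $i=1,\dots,m$, standing for the statements $r(v;t)\ge i$. We also use the constants $x_0=1$ and $x_{m+1}=0$. The program is
\begin{align}
\text{minimize}\quad&\sum_{(u,v,w,t)\in E}w\sum_{i=0}^m\bigl(x_i(u,t)-x_{i+1}(v,t)\bigr)^+\label{eq:obj}\\
\text{subject to}\quad&\sum_{t=1}^{\tau-1}\max_i\,\bigl|x_i(v,t+1)-x_i(v,t)\bigr|\le\ell\qquad\text{for all }v\in V.\label{eq:budget}
\end{align}
Auxiliary variables make it linear. A $(k,\ell)$-segmentation gives a feasible $0/1$ solution. For this solution the inner sum in~\eqref{eq:obj} counts the indices $i$ with $r(v;t)\le i\le r(u;t)$, so the objective equals the score. Hence the optimum of the program is at most $\opt(G;k,\ell)$.

\textbf{Rounding:}
Given a width $\delta>0$ and an offset $\theta$, define
\[
\theta_i=\theta+(m-i)\delta,\qquad i=0,\dots,m .
\]
For $i=1,\dots,m$, we say that bit $i$ of $v$ is \emph{forced up} at time $t$ if $x_i(v,t)\ge\theta_{i-1}$, and \emph{forced down} if $x_i(v,t)\le\theta_i$.

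We split the time line of $v$ greedily, from left to right, into maximal segments in which no bit is forced both up and down. Throughout a segment we set $y_i(v,t)=1$ if bit $i$ is forced up somewhere in the segment, and $y_i(v,t)=0$ otherwise. The output is
\[
r(v;t)=\sum_{i=1}^m y_i(v,t).
\]
The bits need not be monotone in $i$, since only their sum is used. With $y_0=1$ and $y_{m+1}=0$ we have
\begin{equation}\label{eq:bits}
r(u;t)-r(v;t)+1=\sum_{i=0}^m\bigl(y_i(u,t)-y_{i+1}(v,t)\bigr).
\end{equation}

\begin{example}
Let $k=3$ and $\theta=\delta=1/4$. Suppose that a vertex has $x_1=1$ throughout, while $x_2$ takes the values $0.2$, $0.45$, $0.3$, $0.6$. Bit 2 has the window $(1/4,1/2)$, so the movement in the middle is ignored. The ranks are $1,1,1,2$.
\end{example}

\begin{lemma}\label{lem:changes}
Assume that for each $i=1,\dots,m$, at least one of $\theta_{i-1}$ and $\theta_i$ is not the value of any variable. Then each vertex has fewer than $\ell/\delta$ change points.
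\end{lemma}

\begin{proof}
Suppose that $v$ has $n+1\ge2$ segments. Extend each of the first $n$ segments by the next time stamp. In each extended segment some bit is forced both ways, so its variable moves by strictly more than $\delta$. These movements are counted by disjoint sets of terms in~\eqref{eq:budget}. Thus $n\delta<\ell$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:alg}]
(\emph{i}) Let $x$ be an optimal solution, and let $\delta=\ell/(L+1)$, so that $m\delta<1$. Choose $\theta$ uniformly from $(0,1-m\delta)$, excluding the finitely many offsets for which some $\theta_i$ is the value of a variable. By Lemma~\ref{lem:changes} the output is a $(k,L)$-segmentation.

All thresholds lie in $(0,1)$. So for each $i=0,\dots,m$, the $i$th term of~\eqref{eq:bits} can be positive only if $x_{i+1}(v,t)<\theta_i<x_i(u,t)$. This has probability at most $(x_i(u,t)-x_{i+1}(v,t))^+/(1-m\delta)$. The expected score is therefore at most $\opt(G;k,\ell)/(1-m\delta)$, which is the claimed ratio.

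The excluded offsets cut $(0,1-m\delta)$ into polynomially many intervals, and the output is constant on each. We try one offset from each interval and keep the best result.

(\emph{ii}) Let $\delta=1/m$ and $\theta=0$. Let $P$ be the polytope of feasible solutions with objective $0$. We first find $x\in P$ in which no variable equals any of $\theta_1,\dots,\theta_{m-1}$.

This means avoiding $N$ hyperplanes, where $N$ is polynomial. None of them contains $P$, because $P$ has a $0/1$ point. So for each hyperplane we can find a point of $P$ outside it, by minimizing and maximizing one variable. Suppose that $x$ avoids the first $j$ hyperplanes and $x'$ avoids the next one. Among $N+1$ equally spaced convex combinations of $x$ and $x'$, one avoids all $j+1$ hyperplanes. Repeating this gives the desired point. Each step adds only polynomially many bits to the common denominator.

Since $m\ge2$, Lemma~\ref{lem:changes} applies and gives fewer than $m\ell$ change points. Consider an edge $(u,v,w,t)$. If $i<m$ and $y_i(u,t)=1$, then $x_{i+1}(v,t)\ge x_i(u,t)\ge\theta_i$, so $y_{i+1}(v,t)=1$. Moreover $x_m(u,t)=0=\theta_m$, so $y_m(u,t)=0$. By~\eqref{eq:bits} the edge has no penalty.\qed
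\end{proof}

The program has $O(k(|V|\tau+|E|))$ variables and constraints. One rounding takes $O(k|V|\tau)$ operations.

\section{Hardness of aug-agony}\label{sec:hard}

Our main result is that Proposition~\ref{prop:alg} leaves almost no room for improvement. In this section $k$, $\ell$ and $L$ are constants.

\begin{proposition}\label{prop:even}
Let $k\ge3$, let $\ell\ge2$ be even, and let $L\ge\ell$.
\begin{enumerate}
\item[(i)] If $L\le(k-1)\ell-3$, then it is \np-hard to distinguish $\opt(G;k,\ell)=0$ from $\opt(G;k,L)>0$.
\item[(ii)] If $L\ge(k-1)\ell-2$ and $k\ge4$, then it is \np-hard to solve \augprb{} with any constant ratio smaller than
\[
1+\frac{(k-3)\ell}{L+2-(k-2)\ell}\,.
\]
\end{enumerate}
\end{proposition}

Thus, unless $\poly=\np$, the ratio $1+\epsilon$ requires
\[
L\ge(k-2)\ell-2+(k-3)\ell/\epsilon\ge(1+1/\epsilon)(k-3)\ell .
\]
Since $\opt(G;k,\ell)\le\opt(G;k,\ell-1)$, an odd $\ell\ge3$ inherits the bounds for $\ell-1$. The next proposition covers a single change point.

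\begin{proposition}\label{prop:one}
Let $L\ge1$.
\begin{enumerate}
\item[(i)] If $k\ge300(L+2)$, then it is \np-hard to distinguish $\opt(G;k,1)=0$ from $\opt(G;k,L)>0$.
\item[(ii)] There is a finite $k$, depending only on $L$, such that it is \np-hard to distinguish $\opt(G;k,1)=0$ from $\opt(G;\infty,L)>0$.
\end{enumerate}
\end{proposition}

All four statements use the reduction below, in which the number of time stamps is a constant. We describe the common tools here and complete the proofs in the Appendix.

\subsection{Reduction from label cover}

A \emph{label cover} instance consists of disjoint sets of variables $U$ and $W$, a label set $[R]=\{1,\dots,R\}$, and constraints $(u,v,\pi)$ with $u\in U$, $v\in W$ and $\pi:[R]\to[R]$. A labelling $\psi$ satisfies the constraint if $\pi(\psi(u))=\psi(v)$. The \emph{value} of the instance is the largest fraction of constraints satisfied by one labelling. For every $\xi>0$ there is $R$ such that it is \np-hard to distinguish value $1$ from value less than $\xi$~\cite{almss,raz}.

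We work with vectors in $\{0,\dots,m\}^R$. We write $x\le y$, or $x<y$, if the inequality holds in \emph{every} coordinate. An integer also denotes the corresponding constant vector. We write $\two{\alpha}{\beta}{S}$ for the vector that equals $\beta$ on $S$ and $\alpha$ elsewhere, and we set $(x\circ\pi)_a=x_{\pi(a)}$. A sequence of vectors is \emph{admissible} if each coordinate changes at most $\ell$ times.

Given an instance and a constant $\tau$, we build $G$ in three steps.
\begin{enumerate}
\item[(\emph{i})] Add a vertex $(z,\gamma)$ for each variable $z$ and each admissible sequence $\gamma=(\gamma(1),\dots,\gamma(\tau))$. If $\gamma$ is constantly $x$, we call the vertex \emph{static} and denote it by $(z,x)$.
\item[(\emph{ii})] Whenever $\gamma(t)<\gamma'(t)$, add an edge of weight $1$ from $(z,\gamma)$ to $(z,\gamma')$ at time $t$.
\item[(\emph{iii})] For each constraint $(u,v,\pi)$ and each $\gamma$, merge $(v,\gamma)$ with $(u,\gamma\circ\pi)$.
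\end{enumerate}

Each variable contributes a constant number of vertices. If $\psi$ satisfies all constraints, then
\begin{equation}\label{eq:yes}
r((z,\gamma);t)=\gamma(t)_{\psi(z)}
\end{equation}
respects the merging and is a $(k,\ell)$-segmentation with score $0$. In particular, merging can create a loop only if the instance is unsatisfiable, and in that case we may output a 2-cycle instead of $G$.

For the converse we will extract small sets of labels from a ranking and apply the following standard lemma.

\begin{lemma}\label{lem:decode}
Suppose that some of the variables $u\in U$ are given non-empty sets $J_u\subseteq[R]$ of size at most $C$. Call $v\in W$ \emph{consistent} if the sets $\pi(J_u)$, taken over the constraints $(u,v,\pi)$, include at most $C$ pairwise disjoint sets. Then the fraction of constraints in which $u$ has a set and $v$ is consistent is at most $C^3$ times the value of the instance.
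\end{lemma}

\begin{proof}
For a consistent $v$, let $J_v$ be the union of a maximal disjoint family of sets $\pi(J_u)$. Then $|J_v|\le C^2$, and $J_v$ meets every $\pi(J_u)$. Choose labels uniformly from the sets $J_u$ and $J_v$. Each constraint in question is satisfied with probability at least $C^{-3}$.\qed
\end{proof}

\subsection{Profiles}

Let $r$ be a $(k,L)$-segmentation of $G$ with score $0$. The \emph{profile} of a variable $z$ at time $t$ is the pair of functions
\[
f^-(x)=\min_{\gamma(t)\ge x}r((z,\gamma);t),\qquad f^+(x)=\max_{\gamma(t)\le x}r((z,\gamma);t).
\]
Both functions are non-decreasing, and $f^-\le f^+$. Since every edge points forward,
\begin{equation}\label{eq:strict}
x<y\quad\text{implies}\quad f^+(x)<f^-(y).
\end{equation}
There are only $k$ ranks, so~\eqref{eq:strict} forces $f^-(j)=f^+(j)=j$ for constant vectors $j$.

Consider a constraint $(u,v,\pi)$ and the profiles of $u$ and $v$ at the same time. The merging gives $f_u^-(x\circ\pi)\le f_v^-(x)$ and $f_v^+(x)\le f_u^+(x\circ\pi)$. Since $J\subseteq\pi^{-1}(\pi(J))$, for $\alpha<\beta$ we obtain
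\begin{equation}\label{eq:push}
\begin{split}
f_v^-(\two{\alpha}{\beta}{\pi(J)})&\ge f_u^-(\two{\alpha}{\beta}{J}),\\
f_v^+(\two{\beta}{\alpha}{\pi(J)})&\le f_u^+(\two{\beta}{\alpha}{J}).
\end{split}
\end{equation}

Next we turn the bound on change points into a property of a single profile. Let $D=42L$.

\begin{definition}
A profile is \emph{stable} if for every admissible sequence $x^1,\dots,x^n$ with $n\le D$ there is a sequence of integers $r_i\in[f^-(x^i),f^+(x^i)]$ that changes at most $L$ times.
\end{definition}

\begin{lemma}\label{lem:stable}
Suppose that certain non-empty sets of labels are declared \emph{decisive} for each profile, in such a way that
\begin{enumerate}
\item[(a)] if $(u,v,\pi)$ is a constraint and $J$ is decisive for the profile of $u$ at time $t$, then $\pi(J)$ is decisive for the profile of $v$ at time $t$;
\item[(b)] a stable profile has at most $C$ pairwise disjoint decisive sets.
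\end{enumerate}
Let the instance have value at most $\eta/C^3$, and let $\tau\ge Dk^{2k^R}/\eta$. Choose a time $t$ and a constraint $(u,v,\pi)$ uniformly at random. With probability at least $1-3\eta$, the profile of $u$ at time $t$ is stable and has no decisive set of size at most $C$.
\end{lemma}

\begin{proof}
If $z$ has the same profile at $D$ different times, then this profile is stable. Indeed, place $x^1,\dots,x^n$ at the first $n$ of these times, and extend them to a sequence $\gamma$ without adding changes. The ranks of $(z,\gamma)$ at these times serve as $r_1,\dots,r_n$.

There are at most $k^{2k^R}$ profiles. So each of $u$ and $v$ has an unstable profile with probability at most $\eta$.

Now fix $t$, and give each $u$ a decisive set of size at most $C$ if it has one. By (a) and (b), every $v$ with a stable profile is consistent. By Lemma~\ref{lem:decode}, the fraction of constraints in which $u$ has a set and $v$ has a stable profile is at most $\eta$.\qed
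\end{proof}

\subsection{Sharp thresholds}

It remains to understand a stable profile that has no small decisive set. We do this by evaluating it on random vectors.

Fix an integer $K\ge1$. For a real $s$, let $\nu_s$ be the following distribution on $\{0,\dots,K\}$: draw a number uniformly from $[s,s+K)$, round it down, and clip it to $[0,K]$. Thus
\begin{equation}\label{eq:nu}
\nu_s(\{j,\dots,K\})=\min\bigl(1,(s+K-j)^+/K\bigr),\qquad j=1,\dots,K.
\end{equation}
The distribution is concentrated on $0$ for $s\le1-K$, and on $K$ for $s\ge K$. For $K=1$ and $0\le s\le1$ it is the Bernoulli distribution with mean $s$.

Let $A\subseteq\{0,\dots,K\}^R$ be upward closed, let $J\subseteq[R]$, and let $\sigma\in\{0,K\}$. We write $P^\sigma_A(s)$ for the probability that $x\in A$, when $x$ equals $\sigma$ on $J$ and its other coordinates are drawn independently from $\nu_s$. This function is continuous and non-decreasing in $s$.

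\begin{lemma}\label{lem:sharp}
For all $K$, $N$ and $0<\eta<1/2$ there is a constant $C$, independent of $R$, with the following property. For any $N$ upward closed subsets of $\{0,\dots,K\}^R$ there is $J$ with $|J|\le C$ such that for each of these sets $A$, each $\sigma\in\{0,K\}$ and each real $s$,
\[
P^\sigma_A(s)\le\eta\qquad\text{or}\qquad P^\sigma_A(s+\eta)\ge1-\eta .
\]
\end{lemma}

The proof is in the Appendix. Let us outline how the lemma leads to Proposition~\ref{prop:even}. Consider vectors that take two consecutive values. For each of the $k-1$ pairs of values, the profile forces the lower rank below one density and the upper rank above another. These windows are disjoint, so one of them has width at most $1/(k-1)$. An admissible sequence can cross this window about $(k-1)\ell$ times, which contradicts stability.

The complication is that the windows depend on the value given to $J$, and holding this value fixed would lose one window. To reach the factor $k-1$, we let the coordinates in $J$ spend their own $\ell$ changes as well.

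\section{Related work}\label{sec:related}

Agony was introduced by Gupte et al.~\cite{gupte}. Weights and a bound on the number of ranks were handled by Tatti~\cite{tiers}. The closest works are Tatti's paper on temporal networks~\cite{tatti} and the study by Breitkopf et al.~\cite{bfhk}, both of which concern $L=\ell$. The latter solves $k=2$ in polynomial time. For $\ell=1$, it shows that $k=3$ is \np-hard but fixed-parameter tractable in the agony, and that for $k=4$ zero agony is \np-hard to recognize. Proposition~\ref{prop:alg}(\emph{ii}) fits these results exactly: it uses one change point for $k=3$ and two for $k=4$.

Rounding with a common random threshold is standard for labelling problems on a line; see Chekuri et al.~\cite{cknz}. Cutting a line whenever enough fractional mass has accumulated was used for rectangle stabbing by Gaur et al.~\cite{gik}. Our algorithm combines these ideas with staggered windows, which use the slack of one rank that each edge provides. The idea of choosing a solution that avoids the thresholds comes from Austrin et al.~\cite{agh}.

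Our zero-agony problem is a promise constraint satisfaction problem, and the reduction follows the general framework for such problems~\cite{agh,bbko}. Decisive sets are a variant of the small fixing sets of~\cite{agh}. Biased weights and sharp thresholds were used in hardness proofs by Dinur and Safra~\cite{ds}, and the argument in Lemma~\ref{lem:decode} follows Dinur et al.~\cite{dgkr}. Lemma~\ref{lem:sharp} is in the spirit of Russo's approximate zero--one law~\cite{russo}, combined with the greedy fixing of influential coordinates by Kahn et al.~\cite{kkl}. The use of Ramsey's theorem in Proposition~\ref{prop:one}(\emph{ii}) resembles the canonical functions of Bodirsky and Pinsker~\cite{bp}.

Brakensiek et al.~\cite{bgs} used sharp thresholds to classify ordered Boolean promise problems, assuming the Rich 2-to-1 Conjecture; see also Banakh and Michno~\cite{bm}. Our problem is not Boolean, and our lower bounds rest only on ordinary label cover.

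\section{Concluding remarks}\label{sec:concl}

We showed that dynamic hierarchies with $k$ ranks become approximable once the number of change points is multiplied by $k-1$. For even $\ell$ this number of change points is necessary up to an additive constant, unless $\poly=\np$, and the ratio obtained by rounding is nearly the best possible.

Some cases remain open. For even $\ell$ we do not know whether zero agony can be attained efficiently with $L=(k-1)\ell-2$. For odd $\ell$ the gap is larger, and for $\ell=1$ we determine the threshold only up to a constant factor, which we did not try to optimize. Finally, our results concern the worst case. It would be useful to measure how many change points the rounding uses on real networks.

\appendix
\section{Proofs of the propositions}

\subsection{Proof of Lemma~\ref{lem:sharp}}

We use the influence inequality of Bourgain et al.~\cite{bkkkl}, in the form given in~\cite[Theorem~2.3]{gjn}. Let $A$ be an event of probability $P\in(0,1)$ in a finite power of a probability space. Fixing all coordinates except $a$ leaves a set of values of coordinate $a$ for which $A$ occurs, called the \emph{fibre}. The \emph{influence} $I_a$ is the probability that the fibre has measure strictly between $0$ and $1$. Then, for a universal constant $c>0$,
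\begin{equation}\label{eq:kkl}
\sum_a I_a\ge c\,P(1-P)\log\frac1{\max_a I_a}\,.
\end{equation}

\begin{proof}
We start with $J=\emptyset$ and track the potential
\[
\sum_A\int_{1-K}^{K}\bigl(P_A^K(s)-P_A^0(s)\bigr)\,ds\ \in[0,2KN].
\]
Adding a coordinate to $J$ cannot decrease any $P_A^K(s)$ or increase any $P_A^0(s)$. So it suffices to show that, as long as the conclusion fails, adding some coordinate increases the potential by a positive amount that depends only on $K$ and $\eta$.

Suppose that the conclusion fails for $P=P_A^\sigma$. Then $\eta<P<1-\eta$ on an interval of length $\eta$, which must lie in $[1-K,K]$. Let $\lambda=\eta/8$. The interval contains a subinterval $[s_1,s_1+2\lambda]$ at distance at least $\lambda$ from the integers.

Fibres are upward closed. By~\eqref{eq:nu}, on this subinterval the measure of a fibre is either constantly $0$, or constantly $1$, or lies in $[\lambda/K,1-\lambda/K]$ and has derivative $1/K$. The product rule gives
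\[
P'(s)=\frac1K\sum_{a\notin J}I_a(s).
\]

Assume first that $\sigma=K$. Let $s_0$ maximize $P(s)-s/\lambda$ on the subinterval. Comparing with $s_1$ shows that $s_0\le s_1+\lambda$. Moreover,
\begin{equation}\label{eq:slow}
P(s)\le P(s_0)+(s-s_0)/\lambda\qquad\text{for }s_0\le s\le s_0+\lambda .
\end{equation}
Hence $\sum_a I_a(s_0)\le K/\lambda$. By~\eqref{eq:kkl}, some $a\notin J$ has $I_a(s_0)\ge\iota$, where $\iota\in(0,1]$ depends only on $K$ and $\eta$.

Adding $a$ to $J$ increases $P(s_0)$ by at least $b=\iota\lambda/K$. The new function is non-decreasing, so by~\eqref{eq:slow} it exceeds the old one by at least $b/2$ on $[s_0,s_0+b\lambda/2]$. The potential grows by at least $b^2\lambda/4$.

If $\sigma=0$, we instead let $s_0$ minimize $P(s)-s/\lambda$. Then $s_0\ge s_1+\lambda$, and $P(s)\ge P(s_0)-(s_0-s)/\lambda$ on $[s_0-\lambda,s_0]$. As before, we find a coordinate whose addition lowers $P(s_0)$ by at least $b$. This lowers $P$ by at least $b/2$ on $[s_0-b\lambda/2,s_0]$, and the potential again grows by at least $b^2\lambda/4$.\qed
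\end{proof}

\subsection{Proof of Proposition~\ref{prop:even}}

\begin{proof}
Define
\[
g=\ell/2,\qquad h=\lfloor L/2\rfloor+1,\qquad \kappa=\frac{g}{h-g}\,.
\]
Then $h>g$, $2h>L$ and $2h+1\le D$. We have $(m-1)\kappa>1$ exactly when $h<mg$, that is, when $L\le m\ell-3$. So $(m-1)\kappa>1$ in case (\emph{i}), and $(m-1)\kappa\le1$ in case (\emph{ii}).

We choose the constants in the following order. In case (\emph{ii}) we first fix a rational $p$ with $0<p<(m-2)\kappa$. Next we take $\eta<1/(2h+1)$ sufficiently small in terms of $k$, $\ell$, $L$ and $p$. We take $C\ge2h$ from Lemma~\ref{lem:sharp}, with $K=1$ and $N=m-1$. Finally we take $R$ for the label cover gap $\eta/C^3$, and $\tau$ as in Lemma~\ref{lem:stable}.

In Steps 1--4 we consider the profiles of a $(k,L)$-segmentation of $G$ with score $0$.

\smallskip
\emph{Step 1 (decisive sets):}
For $i=1,\dots,m$ and $S\subseteq[R]$, write $x_i(S)=\two{m-i}{m-i+1}{S}$. Given a profile, define the upward closed families
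\[
\F_i=\{S\mid f^-(x_i(S))=m-i+1\},\qquad i=1,\dots,m-1 .
\]
Let $\F_0$ consist of all non-empty sets, and let $\F_m=\{[R]\}$. For $i=1,\dots,m$,
\begin{equation}\label{eq:forced}
\begin{split}
S\in\F_i&\quad\text{implies}\quad f^-(x_i(S))=m-i+1,\\
S\notin\F_{i-1}&\quad\text{implies}\quad f^+(x_i(S))=m-i .
\end{split}
\end{equation}
For $i\ge2$ the second line follows from~\eqref{eq:strict}, since $x_i(S)<x_{i-1}(S)$. The statements involving $\F_0$ and $\F_m$ concern constant vectors. In particular, $\F_i\subseteq\F_{i-1}$.

Call $J$ decisive if
\[
f^-(\two{m-1}{m}{J})=m\qquad\text{or}\qquad f^+(\two10J)=0 .
\]
Decisive sets are non-empty, and~\eqref{eq:push} gives condition (a) of Lemma~\ref{lem:stable}.

Suppose that $J_1,\dots,J_h$ are disjoint decisive sets of the first kind. Then the sequence
\[
x_1(\emptyset),\ x_1(J_1),\ x_1(\emptyset),\ \dots,\ x_1(J_h),\ x_1(\emptyset)
\]
is admissible, because $\ell\ge2$. It forces $2h>L$ changes, so the profile is not stable. The second kind is symmetric. This gives condition (b).

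\smallskip
\emph{Step 2 (thresholds):}
Fix a stable profile with no decisive set of size at most $C$. Apply Lemma~\ref{lem:sharp} to $\F_1,\dots,\F_{m-1}$ to obtain $J$. Since $J$ is not decisive, we have $J\notin\F_1$ and, by~\eqref{eq:forced}, $[R]\setminus J\in\F_{m-1}$.

Consequently, for $i=1,\dots,m-1$ and $\sigma=0,1$, the function $P^\sigma_{\F_i}$ rises from $0$ to $1$ on $[0,1]$. It is a polynomial there, so it is strictly increasing. Define $a_i$ and $b_i$ by
\[
P^1_{\F_i}(a_i)=P^0_{\F_i}(b_i)=1/2,
\]
and put $b_0=0$ and $a_m=1$. Both sequences are non-decreasing, and $a_i\le b_i$ for $i=1,\dots,m-1$.

A \emph{state} $(\sigma,s)$ describes a random set $S$. This set contains $J$ if $\sigma=1$ and avoids $J$ if $\sigma=0$. It contains each other label independently with probability $s$, clipped to $[0,1]$.

Fix $i\in\{1,\dots,m\}$. Call a state \emph{low} if $\Pr[S\in\F_{i-1}]\le\eta$, and \emph{high} if $\Pr[S\in\F_i]\ge1-\eta$. By Lemma~\ref{lem:sharp} and the definitions of $\F_0$ and $\F_m$,
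\[
\begin{array}{l@{\qquad}l}
(0,s)\text{ is low for }s\le b_{i-1}-\eta, & (1,a_{i-1}-\eta)\text{ is low if }i\ge2,\\[1mm]
(1,s)\text{ is high for }s\ge a_i+\eta, & (0,b_i+\eta)\text{ is high if }i\le m-1 .
\end{array}
\]

\smallskip
\emph{Step 3 (crossing a window is expensive):}
Let $(\sigma_0,s_0),\dots,(\sigma_{2h},s_{2h})$ alternate between low and high states. Assume that $s_{2h}=s_0$ and that $\sigma$ changes at most $2g$ times. We claim that
\begin{equation}\label{eq:walk}
\sum_{n=1}^{2h}(s_n-s_{n-1})^+>g .
\end{equation}

Suppose not. Clip each $s_n$ to $[0,1]$, which does not increase the sum. Let $A_n$ and $B_n$ be the total increase and the total decrease of $s$ during the first $n$ steps. Then $A_{2h}=B_{2h}\le g$.

Draw independent uniform $\omega_a\in[0,1)$ for the labels $a\notin J$. Put $a$ in $S_n$ if $\omega_a+\mathbb Z$ meets the interval $[B_n,s_0+A_n)$, and put $J$ in $S_n$ if $\sigma_n=1$. The interval has length $s_n$, so $S_n$ has the distribution described by $(\sigma_n,s_n)$.

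A label $a\notin J$ can enter the set only when the right end of the interval passes a point of $\omega_a+\mathbb Z$. This happens at most $g$ times. Likewise it leaves at most $g$ times. Hence the sequence $x_i(S_0),\dots,x_i(S_{2h})$ is admissible.

With probability at least $1-(2h+1)\eta>0$, all low states give sets outside $\F_{i-1}$ and all high states give sets in $\F_i$. By~\eqref{eq:forced} the sequence then forces $2h>L$ changes. This contradicts stability and proves~\eqref{eq:walk}.

We apply the claim twice. Let $c_i=(a_i-b_{i-1})^+$. A \emph{trip} goes from a base state to another state and back.
\begin{itemize}
\item For $i\le m-1$, use the base $(0,b_{i-1}-\eta)$. Make $h-g$ trips to $(0,b_i+\eta)$ and $g$ trips to $(1,b_{i-1}+c_i+\eta)$.
\item For $i\ge2$, use the base $(1,a_i+\eta)$. Make $h-g$ trips to $(1,a_{i-1}-\eta)$ and $g$ trips to $(0,a_i-c_i-\eta)$.
\end{itemize}
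In the first case~\eqref{eq:walk} reads $(h-g)(b_i-b_{i-1})+gc_i+2h\eta>g$. The second case gives the same inequality with $a_i-a_{i-1}$ in place of $b_i-b_{i-1}$. Writing $\eta'=2h\eta$, we obtain
\begin{equation}\label{eq:gaps}
\begin{split}
b_i-b_{i-1}&\ge\kappa(1-c_i)-\eta'\qquad(1\le i\le m-1),\\
a_i-a_{i-1}&\ge\kappa(1-c_i)-\eta'\qquad(2\le i\le m).
\end{split}
\end{equation}

\smallskip
\emph{Step 4 (adding up the windows):}
Let $n\in\{m-1,m\}$. Choose $j\in\{1,\dots,n\}$ maximizing $d=a_j-b_{j-1}$. Since $a_1-b_0\ge0$, we have $0\le d\le1$, and $c_i\le d$ for all $i\le n$.

Put $\Delta_i=b_i-b_{i-1}$ for $1\le i<j$, and $\Delta_i=a_i-a_{i-1}$ for $j<i\le n$. Telescoping and using~\eqref{eq:gaps} gives
\begin{equation}\label{eq:sum}
a_n=d+\sum_{i\ne j}\Delta_i\ \ge\ d+(n-1)\kappa(1-d)-m\eta' .
\end{equation}

In case (\emph{i}), take $n=m$. Since $a_m=1$, we get $((m-1)\kappa-1)(1-d)\le m\eta'$. The inequalities between the thresholds in Step 2 give $\Delta_i\ge c_i\ge0$. So~\eqref{eq:gaps} implies $\Delta_i\ge(\kappa-\eta')/(1+\kappa)$. As $m\ge2$, the sum $1-d=\sum_{i\ne j}\Delta_i$ has at least one term. Therefore
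\[
\bigl((m-1)\kappa-1\bigr)\,\frac{\kappa-\eta'}{1+\kappa}\le m\eta',
\]
which is false for small $\eta$. Thus in case (\emph{i}) every stable profile has a decisive set of size at most $C$.

In case (\emph{ii}), take $n=m-1$. Since $(m-2)\kappa<1$, inequality~\eqref{eq:sum} gives
\[
a_{m-1}\ge(m-2)\kappa-m\eta'\ge p+\eta
\]
for small $\eta$. Let $S$ contain each label of $[R]$ independently with probability $p$. Then $\Pr[S\in\F_{m-1}]\le P^1_{\F_{m-1}}(p)\le\eta$. By~\eqref{eq:forced},
\begin{equation}\label{eq:pay}
\Pr\bigl[f^+(\two01S)=0\bigr]\ge1-\eta .
\end{equation}

\smallskip
\emph{Step 5 (conclusion):}
Consider case (\emph{i}). A satisfiable instance gives $\opt(G;k,\ell)=0$ by~\eqref{eq:yes}. If the value is below $\eta/C^3$ and $\opt(G;k,L)=0$, then Lemma~\ref{lem:stable} yields a stable profile with no decisive set of size at most $C$. This contradicts Step 4, and (\emph{i}) follows.

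In case (\emph{ii}) we add a new vertex $o$ to $G$. Let $Z$ be the number of constraints. For each time $t$, each constraint $(u,v,\pi)$ and each $S\subseteq[R]$, we add an edge at time $t$ from $o$ to the static vertex $(u,\two01S)$, with the weight
\[
\frac{p^{|S|}(1-p)^{R-|S|}}{\tau Z}\,.
\]
If the instance is satisfiable, then~\eqref{eq:yes}, with rank $0$ for $o$, has score $1-p$.

Suppose that the value is below $\eta/C^3$, and take any $(k,L)$-segmentation. If an original edge has a penalty, then the score is at least $1$. Otherwise Lemma~\ref{lem:stable} and~\eqref{eq:pay} apply. A new edge whose head has rank $0$ costs at least its weight, so the score is at least $(1-3\eta)(1-\eta)\ge1-4\eta$.

Hence every ratio below $(1-4\eta)/(1-p)$ is \np-hard to achieve. We may take $p$ arbitrarily close to $(k-3)\kappa$ and $\eta$ arbitrarily small. Since $\kappa\ge\ell/(L+2-\ell)$, we have
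\[
\frac1{1-(k-3)\kappa}\ge1+\frac{(k-3)\ell}{L+2-(k-2)\ell}\,,
\]
which proves (\emph{ii}).\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}(i)}

With $\ell=1$ a coordinate cannot make a round trip. Instead we use vectors with many different values, and we repeatedly move the lowest coordinates to the top. This imitates a shift of the whole vector while changing few coordinates.

\begin{proof}
\emph{Step 1 (decisive sets):}
Call $J$ decisive if
\[
f^-(\two{\alpha}{\beta}{J})>f^+(\two{\beta}{\alpha}{J})\qquad\text{for some }\alpha<\beta .
\]
Decisive sets are non-empty, and~\eqref{eq:push} gives condition (a) of Lemma~\ref{lem:stable}.

Suppose that disjoint sets $J$ and $J'$ are decisive with the same $\alpha$ and $\beta$. Then $\two{\alpha}{\beta}{J}\le\two{\beta}{\alpha}{J'}$, so $f^-(\two{\alpha}{\beta}{J})<f^-(\two{\alpha}{\beta}{J'})$. The reverse inequality holds by symmetry, which is a contradiction. So condition (b) holds for any $C\ge k^2$.

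We will show that every stable profile has a decisive set whose size is bounded in terms of $k$ and $L$. The claim then follows from~\eqref{eq:yes} and Lemma~\ref{lem:stable}, as in Step 5 of the previous proof.

Let $K=8L+13$ and $M=32K$. The assumption on $k$ gives $M+K+1\le m$. Fix a stable profile. Apply Lemma~\ref{lem:sharp}, with $\eta=1/(8Kk^2)$, to the at most $k^2$ sets
\[
A_{j,c}=\{x\in\{0,\dots,K\}^R\mid f^-(j+x)\ge c\},\qquad 0\le j\le M,\quad 0\le c\le m .
\]
We prove that the resulting set $J$ is decisive.

\smallskip
\emph{Step 2 (a slow sequence):}
Fix $\sigma\in\{0,K\}$. Let $n=4K-2$, and let $s_i=1-K+i/2$ for $i=0,\dots,n$. Draw independent uniform $\omega_a\in[0,K)$ for $a\notin J$.

We define $x^i$ to be $\sigma$ on $J$. For $a\notin J$, we obtain $x^i_a$ by taking the unique point of $\omega_a+K\mathbb Z$ in $[s_i,s_i+K)$, rounding it down, and clipping it to $[0,K]$. Thus $x^i_a$ has the distribution $\nu_{s_i}$, with $x^0_a=0$ and $x^n_a=K$.

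In each of the two halves $x^0,\dots,x^{2K-1}$ and $x^{2K},\dots,x^n$, the parameter $s_i$ grows by less than $K$. So every coordinate changes at most once in each half. Each half has at most $2K\le D$ terms.

Write $\phi_i(j)=f^-(j+x^i)$ for $0\le j\le M+1$. We claim that, for some choice of the numbers $\omega_a$,
\begin{equation}\label{eq:step}
\phi_{i+1}(j)\le\phi_i(j+1)\qquad\text{for all }0\le i<n,\quad 0\le j\le M .
\end{equation}
Fix $i$, $j$ and $c$, and let $P=P^\sigma_{A_{j,c}}$. By Lemma~\ref{lem:sharp}, either $P(s_{i+1})\le\eta$ or $P(s_i+1)\ge1-\eta$. In the first case $\Pr[\phi_{i+1}(j)\ge c]\le\eta$. In the second case $\Pr[\phi_i(j+1)<c]\le\eta$, because a sample of $\nu_s$ increased by $1$ stochastically dominates $\nu_{s+1}$.

In both cases the event $\phi_{i+1}(j)\ge c>\phi_i(j+1)$ has probability at most $\eta$. Since $nk^2\eta<1$, the union bound proves~\eqref{eq:step}. We fix one such sequence for each $\sigma$.

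\smallskip
\emph{Step 3 (a shift without large jumps):}
By~\eqref{eq:strict}, the difference $\phi_i(j)-j$ is non-decreasing in $j$, and it lies in $[0,K]$. Hence the numbers
\[
Y_i(j)=\phi_i(j+2)-\phi_i(j)-2,\qquad 0\le j<M,
\]
are non-negative and satisfy $\sum_jY_i(j)\le2K$. Their sum over all $j$, all $i$ and both sequences is at most $16K^2=MK/2$. So we can fix $j<M$ for which the sum of $Y_i(j)$ over all $i$ and both sequences is at most $K/2$.

Consider either sequence, shifted by $j$. Applying stability to its two halves gives integers $r_i\in[f^-(j+x^i),f^+(j+x^i)]$ with at most $2L+1$ changes. At the cost of two more changes we may assume that $r_0=f^-(j+x^0)$ and $r_n=f^+(j+x^n)$.

By~\eqref{eq:strict} and~\eqref{eq:step},
\[
r_{i+1}\le\phi_{i+1}(j+1)-1\le\phi_i(j+2)-1\le r_i+1+Y_i(j).
\]
Summing over the steps at which $r_i$ changes gives
\[
f^+(j+x^n)-f^-(j+x^0)\le2L+3+\sum_iY_i(j).
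\]
For $\sigma=K$ the left side is $j+K-f^-(\two{j}{j+K}{J})$. For $\sigma=0$ it is $f^+(\two{j+K}{j}{J})-j$. Adding the two inequalities yields
\[
f^-(\two{j}{j+K}{J})-f^+(\two{j+K}{j}{J})\ge K-(4L+6)-K/2>0 .
\]
Thus $J$ is decisive.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}(ii)}

Here the number of profiles is no longer bounded, so we compare ranks to those of the static vertices.

\begin{proof}
Let $n=4L+6$ and $\zeta=(n+1)^{-3}/8$. Choose $R$ for the label cover gap $1/(2L^3)$. By Ramsey's theorem we can choose $k$ so that every colouring of the triples of $\{0,\dots,k-1\}$ with $2^R/\zeta+1$ colours has a monochromatic set of size $n+1$. Build $G$ with $\ell=1$ and $\tau=8(L+1)(Lk^R+1)$.

A satisfiable instance gives $\opt(G;k,1)=0$ by~\eqref{eq:yes}. Conversely, let $r$ be an $(\infty,L)$-segmentation with score $0$. We show that the instance has value at least $1/(2L^3)$.

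\smallskip
\emph{Step 1 (homogeneous levels):}
For a variable $z$ and a time $t$, let $f(x)$ be the smallest rank at time $t$ of a static vertex $(z,y)$ with $y\ge x$. The function $f$ is non-decreasing. The rank of $(z,\gamma)$ at time $t$ exceeds $f(x)$ if $\gamma(t)>x$, and it is below $f(x)$ if $\gamma(t)<x$. In particular, $x<y$ implies $f(x)<f(y)$. For a constraint $(u,v,\pi)$ and $x<y$, the merging gives
\begin{equation}\label{eq:minor}
f_u(x\circ\pi)\le f_v(x)<f_u(y\circ\pi).
\end{equation}

For $\alpha<\theta<\beta$ define
\[
H(\alpha,\theta,\beta)=\{S\subseteq[R]\mid f(\two{\alpha}{\beta}{S})\ge f(\theta)\}.
\]
This family contains $[R]$ but not $\emptyset$. It grows with $\alpha$ and $\beta$, and it shrinks with $\theta$.

Let $t$ be a random time, and let $z$ be a random end of a random constraint. Colour each triple by $\lfloor\mathbb E|H(\alpha,\theta,\beta)|/\zeta\rfloor$, and take a monochromatic set of $n+1$ levels. From now on we use only these levels, and we rename them $0,\dots,n$ in increasing order.

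Two triples that differ in one position give nested families whose expected sizes differ by less than $\zeta$. So these families differ with probability less than $\zeta$. Such pairs connect all triples, and a spanning tree has fewer than $(n+1)^3$ edges. Hence, with probability at least $7/8$, all triples give the same family $H$.

Call $(z,t)$ \emph{good} if this happens, if $t+L+1\le\tau$, and if no static vertex of $z$ changes its rank during $t,\dots,t+L+1$. The last two conditions exclude at most $(L+1)(Lk^R+1)$ times. So $(z,t)$ is good with probability at least $3/4$. We fix a time $t$ at which at least half of the constraints have two good ends.

\smallskip
\emph{Step 2 (small sets):}
Let $(z,t)$ be good. Any admissible sequence $x^0,\dots,x^{L+1}$ is followed by some vertex $(z,\gamma)$ during $t,\dots,t+L+1$, and $f$ is unchanged during this period. The ranks $r_0,\dots,r_{L+1}$ of this vertex cannot be strictly monotone, since they change at most $L$ times.

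First, $H$ has at most $L$ pairwise disjoint members. Suppose that $S_1,\dots,S_{L+1}\in H$ are disjoint. Start with the constant vector $x^0=1$, and obtain $x^i$ from $x^{i-1}$ by raising the coordinates in $S_i$ to $3i+1$. Then $x^{i-1}<3i-1$ and $x^i>\two{0}{3i}{S_i}$. So for every $i$,
\[
r_{i-1}<f(3i-1)\le f(\two{0}{3i}{S_i})<r_i ,
\]
which is a contradiction.

Second, a minimal member $S$ of $H$ has at most $L$ elements. Suppose that it has distinct elements $e_1,\dots,e_{L+1}$. Let $c_i=n-1-4i$, so that $c_{L+1}=1$. Start with $x^0=\two{1}{c_0}{S}$, and obtain $x^i$ from $x^{i-1}$ by lowering the coordinate $e_i$ to $c_i$. Then $x^{i-1}>\two{0}{c_i+3}{S}$ and $x^i<\two{c_i+1}{n}{S\setminus\{e_i\}}$. Since $S\in H$ and $S\setminus\{e_i\}\notin H$, for every $i$ we have
\[
r_{i-1}>f(\two{0}{c_i+3}{S})\ge f(c_i+2)>f(\two{c_i+1}{n}{S\setminus\{e_i\}})>r_i ,
\]
which is again a contradiction.

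\smallskip
\emph{Step 3 (conclusion):}
Give each good $u\in U$ a minimal member $J_u$ of its family $H_u$. If $(u,v,\pi)$ has two good ends, then~\eqref{eq:minor} gives
\[
f_v(\two{0}{3}{\pi(J_u)})\ge f_u(\two{0}{3}{J_u})\ge f_u(2)>f_v(1),
\]
so $\pi(J_u)\in H_v$. By Step 2 we have $1\le|J_u|\le L$, and every good $v$ is consistent with $C=L$. Lemma~\ref{lem:decode} shows that the value of the instance is at least $1/(2L^3)$.\qed
\end{proof}

\end{document}
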